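\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^d}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

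\title{The minimax exponent for density estimation on an unknown manifold\\ from few noisy distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ points be drawn from a $\beta$-smooth density, bounded below, on an unknown closed Riemannian manifold of dimension $d\ge2$. Here $\beta\ge1$ is an integer, and the manifold has bounded geometry with $\beta-1$ bounded derivatives of curvature. The points are not observed. Each takes part in about $D$ noisy measurements of a known smooth monotone function of geodesic distance, as in an incomplete distance matrix or a sparse random geometric graph. We prove that the minimax rate for estimating the metric measure space in Gromov--Wasserstein distance is
\[
\big(n^{-1/(2\beta+d)}+D^{-1/2}\big)^{\beta+1},
\]
up to a factor $n^{o(1)}$. The upper bound allows unknown sub-Gaussian noise, and the lower bound holds for Gaussian and for binary measurements. Up to the same factor, $n^{2/(2\beta+d)}$ measurements per point are therefore necessary and sufficient to do as well as with exact observations on a known manifold. The estimator is a Riemannian manifold with a density, both as regular as the target. It uses exhaustive searches, and we do not claim polynomial running time.
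\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{A statistical Whitney problem for metric data}

The geometric Whitney problem of \citet{FIKLN} starts from a metric space and asks for a nearby Riemannian manifold of bounded geometry. \citet{S25} proposed to make it a problem of generative modelling: together with the manifold, one should recover a smooth density from which new data can be drawn. For a $\beta$-smooth density on a $(\beta+1)$-smooth submanifold of dimension $d$, that work constructs an estimator with the regularity of the target. Its Wasserstein error is $n^{-(\beta+1)/(2\beta+d)}$ up to logarithms, which is optimal.

That construction needs the Euclidean coordinates of the sample. The original problem has no coordinates, and neither do networks, travel times or tables of dissimilarities. Such data consist of noisy measurements on pairs, and most pairs may be missing. How well can the distribution be learned from them? How many measurements per point are worth as much as seeing the point?

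With $D$ measurements per point, an individual distance cannot be recovered to better than $D^{-1/2}$. We show that the distribution can be recovered to the $(\beta+1)$-th power of this accuracy, until the sample size becomes the limit. Under the assumptions of Section~\ref{sec:assumptions} (bounded geometry, integer smoothness, a density bounded below and a known smooth link), we obtain:
\begin{itemize}
\item[(i)] an estimator with Gromov--Wasserstein error $(n^{-1/(2\beta+d)}+D^{-1/2})^{\beta+1}$ up to logarithms, which does not use the law of the noise;
\item[(ii)] an output that belongs to the statistical model, so that it is a manifold with a smooth density from which new points and their distances can be generated;
\item[(iii)] a lower bound with the same exponents for all $1\le D\le n$, both for Gaussian measurements and for random geometric graphs.
\end{itemize}

\subsection{Related works}

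\subsubsection{Manifolds from noisy distances}
\begin{itemize}
\item \citet{FILN} reconstruct a Riemannian manifold from geodesic distances with additive noise and missing entries.
\item For dense data, \citet{HJM25} recover the distances of a random geometric graph with error $n^{-1/(d+2)}$. \citet{FMR} obtain $n^{-1/(2d+2)}$ for general noise and an unknown link. Both rates are up to logarithms.
\item The closest result is due to \citet{HJM26}. Given a coarse clustering, they estimate all distances with error $D^{-2/(d+5)}$ up to logarithms. When this is polynomially smaller than $n^{-1/d}$, which requires $d>5$ and $D>n^{(d+5)/(2d)}$, they deduce the Gromov--Wasserstein rate $n^{-1/d+o(1)}$ of the empirical measure.
\end{itemize}
The last work assumes no smoothness of the density, allows an unknown bi-Lipschitz link, and runs in polynomial time. Our assumptions are stronger, and under them we identify the optimal exponent. For $\beta=1$, which means bounded curvature and a density with bounded gradient, our error for $d\ge3$ is already $n^{-2/(d+2)}+\log n/D$.

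\subsubsection{Minimax estimation of distributions}

For directly observed points, the rate $n^{-(\beta+1)/(2\beta+d)}$ is established by \citet{NWB} on the cube, and by \citet{Divol} and \citet{TY} on unknown submanifolds. We take from \citet{S25} the goal of an estimator that lies in the model. Our result does not contain that one, which concerns ambient H\"older losses of every order $\gamma\ge1$.

Several other ideas are borrowed. Averages over large clusters serve as proxies for position in \citet{HJM25,HJM26}. Deconvolution kernels, and their use in regression, come from \citet{SC} and \citet{FT}, where the noise law is known. We dispense with that knowledge by replacing an exponential with a product, a device found in \citet{McLeish} and in the Poisson estimator of \citet{BPRF}. \citet{TKV} showed that a population of coin biases can be learned more accurately than its members. Our passage from local to global distances follows the segment inequality of \citet{CC}. The lower bound uses moment matching \citep[see][]{WY}, here applied to small connected groups of points.

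\section{Setting and main result}

\subsection{Gromov--Wasserstein distance and notations}

For compact metric probability spaces $\cX=(M,d_M,\mu)$ and $\cX'=(M',d_{M'},\mu')$, let
\[
\GW(\cX,\cX')=\inf_\pi\iint|d_M(x,y)-d_{M'}(x',y')|\,d\pi(x,x')\,d\pi(y,y'),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. This quantity satisfies the triangle inequality, and it is at most $2W_1(\mu,\mu')$ when the metric spaces coincide \citep{Memoli}. It is a natural loss for generation. Samples of any size from the two spaces can be coupled so that each off-diagonal entry of their distance matrices differs by $\GW(\cX,\cX')$ in expectation.

On a Riemannian manifold $(M,g)$ we write $d_g$, $\vol$, $\nabla$ and $\mathrm{Rm}$ for the distance, volume, covariant derivative and curvature tensor. Balls are denoted $B(x,r)$, and $a\wedge b=\min(a,b)$. Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on the parameters $d,\beta,K,p,\sigma$ below.

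\subsection{Assumptions}\label{sec:assumptions}

Fix integers $d\ge2$ and $\beta\ge1$, and put $s=\beta+1$.

\begin{assumption}[Statistical model]\label{as:model}
The space $\cX=(M,d_g,\mu)$ belongs to the class $\cP_\beta(K)$ defined as follows. The manifold $(M,g)$ is smooth, closed, connected and $d$-dimensional. Its diameter is at most $K$, its injectivity radius is at least $1/K$, and $|\nabla^k\mathrm{Rm}|\le K$ for $0\le k\le\beta-1$. The probability measure $\mu=f\,\vol$ satisfies $f\ge1/K$ and $|\nabla^kf|\le K$ for $0\le k\le\beta$.
\end{assumption}

This is the intrinsic counterpart of the model of \citet{S25}: by the Gauss equation, $\beta+1$ derivatives of an embedding control $\beta-1$ derivatives of curvature.

\begin{assumption}[Measurements]\label{as:obs}
The link $p:[0,\infty)\to\R$ is known, $C^\infty$ and monotone, with $p'\ne0$ on some interval $(0,r_p]$. The number $q\in[1/n,1]$ is known, and $D=nq$. The points $X_1,\dots,X_n$ are independent with law $\mu$ and are not observed. Given the points, the observations $W_{ij}=W_{ji}$, $i<j$, are independent. The conditional law of $W_{ij}$ is a function of $\{X_i,X_j\}$, and
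\[
\E[W_{ij}\mid X]=q\,p(d_g(X_i,X_j)),\qquad \E[e^{W_{ij}^2/\sigma^2}\mid X]\le1+q.
\]
\end{assumption}

The noise may depend on the positions in an unknown and irregular way. In the following two examples, the $m_{ij}$ are Bernoulli$(q)$ variables independent of everything else. Both examples satisfy Assumption~\ref{as:obs} with $\sigma=\sigma(p,K)$.
\begin{itemize}
\item[(G)] $W_{ij}=m_{ij}\big(p(d_g(X_i,X_j))+\xi_{ij}\big)$ with $\xi_{ij}$ standard Gaussian. For $p(t)=t$, this is a noisy distance matrix with missing entries.
\item[(B)] $W_{ij}=m_{ij}b_{ij}$, where $b_{ij}$ is Bernoulli with mean $p(d_g(X_i,X_j))$ and $p$ takes values in $(0,1)$. This is a soft random geometric graph with mean degree of order $D$.
\end{itemize}

\subsection{Main result}

Let $L_n=1$ if $d\ge3$ and $L_n=\sqrt{\log n}$ if $d=2$.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(i)] There is an estimator $\hat\cX$ with values in $\cP_\beta(K)$ such that, under Assumptions~\ref{as:model} and~\ref{as:obs} and for $n\ge3$,
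\[
\E\,\GW(\hat\cX,\cX)\le CL_n\left(n^{-\frac1{2\beta+d}}+\sqrt{\frac{\log n}{D}}\right)^{\beta+1}.
\]
\item[(ii)] Let $K\ge K_0(d,\beta)$, and consider \textup{(G)} or \textup{(B)} with any link allowed there by Assumption~\ref{as:obs}. For every $\delta>0$, all large $n$ and all $1\le D\le n$,
\[
\inf_{\tilde\cX}\ \sup_{\cX\in\cP_\beta(K)}\E\,\GW(\tilde\cX,\cX)\ge c\,n^{-\frac{\beta+1}{2\beta+d}}+c_\delta\,n^{-\delta}D^{-\frac{\beta+1}2}.
\]
The infimum is over all estimators with values in compact metric probability spaces, which may also use the mask $(m_{ij})$. The first term remains a lower bound if $M$ is a known sphere and the points are revealed.
\end{itemize}
\end{theorem}

For $D=n^a$ with $0<a\le1$, the minimax risk in (G) and (B) is thus
\[
n^{-(\beta+1)\min\left(\frac1{2\beta+d},\,\frac a2\right)+o(1)}.
\]
If $d\ge3$, then $D\ge n^{2/(2\beta+d)}\log n$ gives the rate of direct observation with no logarithmic loss. No smaller power of $n$ does so.

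The theorem also tells us how to spend a budget of order $Q=nD$ measurements on random pairs. The best error is $Q^{-(\beta+1)/(2\beta+d+2)+o(1)}$, reached at $D=Q^{2/(2\beta+d+2)}$. Measuring all pairs among $\sqrt Q$ points gives only $Q^{-(\beta+1)/(4\beta+2d)}$.

To compare with individual distances, take (G) or (B) on the uniform sphere, and rotate $X_1$ alone by the angle $cD^{-1/2}$ in a fixed plane. This preserves the law of the points. It changes the conditional law of the data by at most $Cc^2$ in Kullback--Leibler divergence. With probability bounded below, it changes $d_g(X_1,X_2)$ by order $D^{-1/2}$. Every estimator of this distance therefore has mean error at least of order $D^{-1/2}$.

\section{Construction of the estimator}

Changing the sign of the data if necessary, we assume that $p$ is nondecreasing. Set
\begin{equation}\label{eq:h}
Y_{ij}=W_{ij}/q,\qquad h=n^{-\frac1{2\beta+d}}+\sqrt{\log n/D},
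\qquad\text{so that}\qquad \frac1{nh^d}\le h^{2\beta},\quad\frac{\log n}D\le h^2.
\end{equation}
The loss between two elements of $\cP_\beta(K)$ is at most $K$, so we may assume that $h$ is below a small constant $h_0$. Then $n$ and $D/\log n$ are large. We use constant scales
\[
1\gg R\gg\rho\gg\eta\gg\alpha\gg\tau\gg\tau'\gg h_0,
\]
each small enough in terms of the preceding ones and of $d,\beta,K,p,\sigma$. If $h>h_0$, or if a step below is undefined, the estimator returns a fixed element of $\cP_\beta(K)$.

\subsection{Local description of the model}

We first reduce a space to finitely many functions on the Euclidean ball $\cB=B(0,10\rho)\subset\R^d$ and on $\cB^2$.

\begin{definition}[Charted model]\label{def:chart}
Let $\Delta$ be a symmetric $m\times m$ matrix with $m\le1/\tau'$. A charted model for $\Delta$ is a space in $\cP_\beta(K)$ together with points $c_1,\dots,c_m$ and $C^s$ maps $\Psi_a:B(c_a,30\rho)\to\R^d$ such that:
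\begin{itemize}
\item[(i)] the $c_a$ are $\eta$-dense, and $|d_g(c_a,c_b)\wedge r_p-\Delta_{ab}|\le\eta$;
\item[(ii)] $\Psi_a$ is $1.1$-bi-Lipschitz, $|\Psi_a(c_a)|\le\rho/10$, and $|\nabla^k\Psi_a|\le\Lambda$ for $1\le k\le s$.
\end{itemize}
The constant $\Lambda$ is fixed in the proof of Proposition~\ref{pr:pilot}. Let $E=\{(a,b):R\le\Delta_{ab}\le10R\}$. The local functions of the model are the Lebesgue densities $f_a$ of $(\Psi_a)_\#(\mu|_{B(c_a,30\rho)})$ and
\[
P_{ab}(u,u')=p\big(d_g(\Psi_a^{-1}u,\Psi_b^{-1}u')\big),\qquad(a,b)\in E.
\]
\end{definition}

\begin{proposition}\label{pr:entropy}
In every charted model, the image of $\Psi_a$ contains $B(0,20\rho)$. On this ball $f_a\ge c$ and $\|f_a\|_{C^\beta}\le C$, and on its square $\|P_{ab}\|_{C^s}\le C$. For $0<\varepsilon\le1$, the set of all restrictions $P_{ab}|_{\cB^2}$, over all $\Delta$ and all charted models, has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-d/s}$.
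\end{proposition}

The proof is in Appendix~\ref{ap:entropy}. Although $P_{ab}$ has $2d$ variables, its entropy is that of a function of $d$ variables. This is what makes $nD$ measurements sufficient.

Let $\|F\|_*$ be the supremum of $\int\varphi F$ over the $1$-Lipschitz functions $\varphi$ on $\R^d$ that are supported in $\cB$.

\begin{proposition}\label{pr:stab}
If $\cX$ and $\cX'$ are charted models for the same matrix $\Delta$, then
\[
\GW(\cX,\cX')\le C\Big(\sum_a\|f_a-f'_a\|_*+\sum_{(a,b)\in E}\|P_{ab}-P'_{ab}\|_{L^2(\cB^2)}\Big).
\]
\end{proposition}

We prove this in Appendix~\ref{ap:stab}. The inequality is linear, and it needs only mean errors at one range of distances. In particular, transition maps need not be estimated.

\subsection{Coordinates from averaged measurements}

Split the indices into four fixed groups $I_1,\dots,I_4$, each of size at least $n/5$. Let $p^{-}$ denote projection onto $[p(0),p(r_p)]$ followed by the inverse of $p|_{[0,r_p]}$.

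\paragraph{Step 1: coarse clusters.}
Call $T\subset I_1$ \emph{tight} if $|T|=\lceil\tau'n\rceil$ and the mean of $Y_{ll'}$ over distinct $l,l'\in T$ is at most $p(0)+2\tau$. Choose a maximal family $T_1,\dots,T_m$ of disjoint tight sets. Put $\Delta_{aa}=0$. For $a\ne b$, apply $p^-$ to the mean of $Y$ over $T_a\times T_b$, and round to the nearest multiple of $\eta/2$ to obtain $\Delta_{ab}$. Define
\[
\hat d(i,a)=p^-\Big(\frac1{|T_a|}\sum_{l\in T_a}Y_{il}\Big)\quad(i\notin I_1),\qquad S_a=\{i\in I_2:\hat d(i,a)\le2\eta\}.
\]

\paragraph{Step 2: frames.}
For each $a$, choose indices $b_1,\dots,b_d$ with
\begin{equation}\label{eq:frame}
|\Delta_{ab_k}-R|\le2\eta,\qquad|\Delta_{b_kb_{k'}}-\sqrt2R|\le R^2\quad(k\ne k').
\end{equation}
Let $(e_k)$ be the standard basis of $\R^d$ and $z_0=\frac{p(R)}{p'(R)}\sum_ke_k$. For $i\in I_3\cup I_4$ and $l\in S_{b_k}$, set
\[
V^a_{il}=\frac{Y_{il}}{p'(R)|S_{b_k}|}\,e_k,\qquad Z_i^a=\sum_lV_{il}^a-z_0.
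\]
Let $\cA$ be the $\sigma$-field generated by the points and measurements inside $I_1\cup I_2$. Then $\E[Z^a_i\mid\cA,X_i]=\Psi_a(X_i)$, where
\begin{equation}\label{eq:Psi}
\Psi_a(x)=\sum_{k=1}^d\frac{e_k}{p'(R)|S_{b_k}|}\sum_{l\in S_{b_k}}p(d_g(x,X_l))-z_0.
\end{equation}

\begin{proposition}\label{pr:pilot}
There is an event $\cE\in\cA$ of probability at least $1-C/n$ on which the following holds. Steps 1 and 2 are well defined, $|S_a|\ge cn$, and the sets in each frame are disjoint. For suitable $\cA$-measurable points $c_a$, the true space with the maps \eqref{eq:Psi} is a charted model for $\Delta$. For each $i\in I_3\cup I_4$, the event $\cG_i$ that, for all $a$,
\[
|\hat d(i,a)-d_g(X_i,c_a)\wedge r_p|\le\eta,\qquad|Z_i^a-\Psi_a(X_i)|\le Ch,\qquad\sum_l|V_{il}^a|^2\le Ch^2
\]
has probability at least $1-n^{-10}$ given $\cA$ and $X_i$.
\end{proposition}

The proof is in Appendix~\ref{ap:pilot}. We now have smooth coordinates, observed with an error of order $h$. Our target is $h^{\beta+1}$, so the effect of this error has to be removed to high order.

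\subsection{Deconvolution without the noise law}

Let $G$ be a Schwartz function whose Fourier transform $\hat G$ is real, even, supported in $B(0,2)$ and equal to $1$ on $B(0,1)$. It has integral one, and all its moments of positive order vanish. Put
\[
G_h(u)=h^{-d}G(u/h),\qquad b_h(u)=h^{-d}(1+|u|/h)^{-d-s}.
\]
For a finite family $v=(v_l)$ of vectors in $\R^d$, define the real function
\begin{equation}\label{eq:K}
\cK[v](u)=\frac1{(2\pi)^d}\int\hat G(h\xi)\,e^{-\ii\xi\cdot(u+z_0)}\prod_l(1+\ii\xi\cdot v_l)\,d\xi.
\end{equation}
This expression is affine in each $v_l$. Hence, for independent integrable vectors $V_l$ with any laws,
\begin{equation}\label{eq:unbiased}
\E\,\cK[V]=\cK[\E V].
\end{equation}
It also behaves like an ordinary kernel centred at $\sum_lv_l-z_0$.

\begin{lemma}\label{le:bump}
Let $z=\sum_lv_l-z_0$ and suppose that $t=h^{-2}\sum_l|v_l|^2\le A$. Then, for all $u\in\R^d$,
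\[
|\cK[v](u)-G_h(u-z)|\le C_A\,t\,b_h(u-z).
\]
\end{lemma}

The lemma is proved in Appendix~\ref{ap:bump}. For the observed vectors, $t$ is bounded on $\cG_i$, which controls the variance. For their means, $t\le C/(nh^2)$, so the bias is negligible.

\paragraph{Step 3: local estimates.}
For $i\in I_3\cup I_4$, let $\kappa_i^a=\one\{\hat d(i,a)\le20\rho\}\,\cK[(V_{il}^a)_l]$, and define
\[
\hat f_a=\frac1{|I_3|}\sum_{i\in I_3}\kappa_i^a.
\]
For $(a,b)\in E$ and $u,u'\in\cB$, define
\[
w_i=\frac{\kappa_i^a}{\sum_{i'\in I_3}\kappa_{i'}^a},\qquad w'_j=\frac{\kappa_j^b}{\sum_{j'\in I_4}\kappa_{j'}^b},\qquad\tilde P_{ab}(u,u')=\sum_{i\in I_3,\,j\in I_4}w_i(u)w'_j(u')Y_{ij}.
\]
Let $\cN$ be the net of Proposition~\ref{pr:entropy} with $\varepsilon=h^s$. Take for $\hat P_{ab}$ an element of $\cN$ nearest to $\tilde P_{ab}$ in $L^2(\cB^2)$.

\subsection{Manifold reconstruction}

\paragraph{Step 4: fitting a space.}
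For a charted model $\cX'$ for $\Delta$, put
\[
\cL(\cX')=\sum_a\|\hat f_a-f'_a\|_*+\sum_{(a,b)\in E}\|\hat P_{ab}-P'_{ab}\|_{L^2(\cB^2)}.
\]
The estimator $\hat\cX$ is a charted model with $\cL(\hat\cX)<\inf\cL+h^s$. This choice can be made measurably. Indeed, $\Delta$ takes finitely many values. For each value, fix a sequence of charted models whose local functions are dense in $L^2$ among those of all charted models, and take its first admissible member.

\section{Proof of the minimax optimality}

\subsection{Statistical bounds}

\begin{proposition}\label{pr:local}
There is an event $\cE'\subset\cE$ of probability at least $1-C/n$ such that the true charted model satisfies $\E[\one_{\cE'}\cL(\cX)]\le CL_nh^s$.
\end{proposition}

The proof is in Appendix~\ref{ap:local}. It has three main terms: the smoothing bias $h^s$, the sampling error $h/\sqrt{nh^d}$, and the measurement error $\sqrt{h^{-d}/(nD)}$. By \eqref{eq:h}, each is at most $h^s$.

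\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
On $\cE'$ the true model competes in Step 4. Proposition~\ref{pr:stab} and the triangle inequality give
\[
\GW(\hat\cX,\cX)\le C\big(\cL(\hat\cX)+\cL(\cX)\big)\le C\big(2\cL(\cX)+h^s\big).
\]
Take expectations and apply Proposition~\ref{pr:local}. The complement of $\cE'$ contributes at most $C/n\le Ch^s$.
\end{proof}

\subsection{Minimax lower bounds}

We work on the unit sphere $\Sp$ with uniform probability measure $\nu$. A measure on $\Sp$ is identified with the corresponding metric probability space.

\begin{lemma}\label{le:pack}
Let $\epsilon$ be small, and fix at least $c\epsilon^{-d}$ disjoint balls of radius $\epsilon$ in $\Sp$. There is a family $\cT\subset\cP_\beta(K_0)$ of measures on $\Sp$, with $K_0=K_0(d,\beta)$, such that
\[
\log|\cT|\ge c'\epsilon^{-d},\qquad\GW(\mu,\mu')\ge c'\epsilon^{\beta+1}\quad\text{for distinct }\mu,\mu'\in\cT.
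\]
Each member has density $1+O(\epsilon^\beta)$ with respect to $\nu$, coincides with $\nu$ outside the balls, and gives each ball the same mass as $\nu$.
\end{lemma}

\begin{proposition}\label{pr:two}
Consider \textup{(G)} or \textup{(B)}, and let $0<\delta<1/4$. For all large $n$ and all $1\le D\le n$, there are measures $\mu,\mu'\in\cP_\beta(K_0)$ on $\Sp$ with
\[
\GW(\mu,\mu')\ge c\,(n^{-4\delta}D^{-1/2})^{\beta+1}
\]
under which the laws of $(m_{ij},W_{ij})_{i<j}$ are within $C_\delta/n$ in total variation.
\end{proposition}

These statements are proved in Appendices~\ref{ap:pack} and~\ref{ap:two}. The obstacle in the second is that distance is not smooth at equal or antipodal points. Measurements on such pairs can detect oscillations of the density below the scale $D^{-1/2}$. We show that these pairs form components of bounded size, and we match the joint moments of every possible component.

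\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Apply Lemma~\ref{le:pack} with $\epsilon=c_1n^{-1/(2\beta+d)}$. For $\mu\in\cT$,
\[
\mathrm{KL}(\mu^{\otimes n},\nu^{\otimes n})\le Cn\epsilon^{2\beta}=Cc_1^{2\beta+d}\epsilon^{-d}.
\]
For small $c_1$ this is a small fraction of $\log|\cT|$. Fano's inequality \citep[Chapter 2]{Tsy} gives a risk of at least $c\epsilon^{\beta+1}$ when the points are observed. The law of the measurements given the points does not depend on $\mu$, so this bound also holds for our data.

The second term follows from Proposition~\ref{pr:two} and Le Cam's two-point inequality, after renaming $\delta$. The risk is at least the average of the two lower bounds.
\end{proof}

\appendix

\section{Proofs of the geometric results}

We use three standard facts. They hold on $\cP_\beta(K)$ for some $r_0=r_0(d,\beta,K)<1/K$, and we take $100R\le r_0\wedge r_p$.
\begin{itemize}
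\item[(F1)] For $r\le r_0$, balls of radius $r$ have volume comparable to $r^d$, and normal coordinates on them are $(1+Cr^2)$-bi-Lipschitz. The polar Jacobian $J(v,t)$ of the exponential map is at most $C$ up to the cut point, and at least $t^{d-1}/2$ for $t\le r_0$. These are the Rauch and Bishop comparisons \citep{Petersen}. The geodesic flow $\phi_t$ preserves the Liouville measure $dv$ on the unit tangent bundle.
\item[(F2)] On $\{0<d_g\le r_0\}\subset M\times M$ we have $|\nabla^kd_g|\le Cd_g^{1-k}$ for $1\le k\le s$.
\item[(F3)] Every ball of radius $r_0$ has harmonic coordinates in which $\frac12\mathrm{Id}\le(g_{ij})\le2\,\mathrm{Id}$ and $\|g_{ij}\|_{W^{s,2d}}\le C$ \citep{Anderson,HH}.
\end{itemize}
We recall the count of derivatives behind (F2). Let $\gamma:[0,1]\to M$ be the short geodesic from $x$ to $y$. Its $k$-th covariant derivative in the endpoints solves a Jacobi equation whose source is polynomial in lower derivatives and in $\nabla^j\mathrm{Rm}$, $j\le k-1$. The two-point Jacobi problem is uniformly invertible for short geodesics. By induction these derivatives are bounded in $C^1[0,1]$ for $k\le s-1$. The gradient of $d_g^2/2$ is $(-\gamma'(0),\gamma'(1))$, so $d_g^2$ has $s$ bounded derivatives, and (F2) follows.

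\subsection{Proof of Proposition~\ref{pr:entropy}}\label{ap:entropy}

The claim on the image follows from Definition~\ref{def:chart}(ii) and invariance of domain. The coordinate vector fields $(d\Psi_a)^{-1}e_k$ have $s-1$ bounded covariant derivatives. So a function with $k\le s$ bounded covariant derivatives is bounded in $C^k$ in the coordinates $\Psi_a$. Apply this to $f/|\det d\Psi_a|$ and, by (F2), to $p\circ d_g$. This gives the bounds on $f_a$ and $P_{ab}$.

Let $y$ be harmonic coordinates centred at $c_a$. Their image contains $B(0,50R)$. A minimizing geodesic from $\Psi_a^{-1}(\cB)$ to $\Psi_b^{-1}(\cB)$ stays in $B(c_a,12R)$, whose image lies in $B(0,17R)$. Thus $P_{ab}|_{\cB^2}$ is determined by three objects:
\[
(g_{ij})\ \text{on }B(0,50R),\qquad y\circ\Psi_a^{-1}\ \text{on }\cB,\qquad y\circ\Psi_b^{-1}\ \text{on }\cB.
\]
Comparing lengths of curves shows that a uniform change of $\varepsilon$ in these objects changes $P_{ab}$ by at most $C\varepsilon$.

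Since $W^{s,2d}\subset C^{s-1}$, the Christoffel symbols are bounded in $C^{s-2}$. Therefore $y$ has $s$ bounded covariant derivatives, and the last two objects are bounded in $C^s$. All three are thus bounded in $W^{s,2d}$ on a ball of $\R^d$. Such a bounded set has uniform $\varepsilon$-entropy at most $C\varepsilon^{-d/s}$ \citep{BS}. Choose one function $P_{ab}$ from each occupied cell of the product of the three covers. \qed

\subsection{Proof of Proposition~\ref{pr:stab}}\label{ap:stab}

Let $\varepsilon$ be the sum in parentheses in the statement. Let $\Omega=\{1,\dots,m\}\times\cB$, with Lebesgue measure $\lambda$. Define $\iota(a,u)=\Psi_a^{-1}(u)\in M$, and define $\iota':\Omega\to M'$ in the same way. Both maps are onto and bi-Lipschitz on each component. Hence $\iota_\#\lambda$ and $\iota'_\#\lambda$ are comparable to the volumes. For $z,z'\in\Omega$, put
\[
\ell(z,z')=d_g(\iota z,\iota z'),\qquad\ell'(z,z')=d_{g'}(\iota'z,\iota'z'),\qquad e=|\ell-\ell'|.
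\]
Since the models share $\Delta$, we have $|\ell\wedge r_p-\ell'\wedge r_p|\le50\rho$.

\textbf{All distances are close on average.}
If $2R\le\ell(z,z')\le7R$, then the chart indices of $z,z'$ form a pair in $E$. On such pairs $\ell$ and $\ell'$ lie in $[R/2,11R]$, where $p$ is bi-Lipschitz. Let $e^*(x,y)$ be the sum of $e(z,z')$ over the at most $m^2$ pairs with $\iota z=x$ and $\iota z'=y$. Then
\begin{equation}\label{eq:annulus}
\iint_{2R\le d_g\le7R}e^*\,d\vol\,d\vol\le C\varepsilon.
\end{equation}
Describe almost every pair $(x,y)$ by the initial unit vector $v$ and the length $t$ of its minimizing geodesic. By (F1), $\vol\otimes\vol\le C\,dv\,dt$. On $2R\le t\le7R$ this description is a bijection, and the reverse inequality also holds. In the next two paragraphs, $x=\iota z$ and $y=\iota z'$.

Suppose that $t\ge2R$. Cut the geodesic into $k=\lfloor t/(2R)\rfloor\le C$ equal pieces, with endpoints $x_0,\dots,x_k$. Their lengths lie in $[2R,4R]$. Lift the intermediate points to $\Omega$ and use the triangle inequality in $M'$:
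\[
\ell'(z,z')-\ell(z,z')\le\sum_{j<k}e^*(x_j,x_{j+1}).
\]
The pair $(x_j,x_{j+1})$ is described by $(\phi_{jt/k}v,t/k)$. For fixed $j$ and $k$, this substitution changes $dv\,dt$ only by a factor $k$. By \eqref{eq:annulus}, the integral of $(\ell'-\ell)_+$ over $\{\ell\ge2R\}$ is at most $C\varepsilon$.

Suppose that $t\le3R$. Extend the geodesic past $y$ by a length $t'\in[3R,4R]$, to a point $w$. The extension is minimizing, so the triangle inequality in $M'$ gives
\[
\ell(z,z')-\ell'(z,z')\le e^*(x,w)+e^*(y,w).
\]
These two pairs are described by $(v,t+t')$ and $(\phi_tv,t')$. Average over $t'$ and use \eqref{eq:annulus}. The integral of $(\ell-\ell')_+$ over $\{\ell\le3R\}$ is at most $C\varepsilon$.

Both bounds also hold with the two models exchanged. Every pair satisfies $\ell,\ell'\ge2R$ or $\ell,\ell'\le3R$. Therefore
\begin{equation}\label{eq:all}
\iint_{\Omega^2}e\,d\lambda\,d\lambda\le C\varepsilon.
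\end{equation}
For $x\in M$, let $\zeta(x)=(a,\Psi_a(x))$, where $c_a$ is a nearest centre, and put $\Theta=\iota'\circ\zeta$. Since $\zeta_\#\mu\le C\lambda$, inequality \eqref{eq:all} gives
\begin{equation}\label{eq:push}
\GW\big(\cX,(M',d_{g'},\Theta_\#\mu)\big)\le C\varepsilon.
\end{equation}

\textbf{The charts agree on overlaps.}
For all $x,y\in M'$ we have
\begin{equation}\label{eq:kur}
d_{g'}(x,y)\le C\int_{M'}|d_{g'}(x,w)-d_{g'}(y,w)|\,d\vol(w).
\end{equation}
Indeed, the integrand is at least $d_{g'}(x,y)/2$ on some ball of radius $\rho/4$. If $d_{g'}(x,y)\ge\rho$, centre this ball at $x$. Otherwise, centre it on the extension of the segment $[x,y]$, at distance $R$ past $y$. For $w$ in that ball, (F2) shows that the derivative of $d_{g'}(\cdot,w)$ along the segment is $-1+O(\rho/R)$.

The points $z$ and $\zeta(\iota z)$ have the same image in $M$. So \eqref{eq:kur} gives
\[
d_{g'}(\iota'z,\Theta\iota z)\le C\int_\Omega\big(e(z,w)+e(\zeta\iota z,w)\big)\,d\lambda(w).
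\]
Since $(\zeta\circ\iota)_\#\lambda\le C\lambda$, we deduce from \eqref{eq:all} that
\begin{equation}\label{eq:overlap}
\int_\Omega d_{g'}(\iota'z,\Theta\iota z)\,d\lambda(z)\le C\varepsilon.
\end{equation}

\textbf{The measures are close.}
Let $\varphi$ be $1$-Lipschitz on $M'$ with $|\varphi|\le K$. A partition of unity writes $\varphi=\sum_a\varphi_a$, where $\varphi_a$ is $C$-Lipschitz and supported in $B(c'_a,\rho)$. By the bound on $\|f_a-f'_a\|_*$ and then by \eqref{eq:overlap},
\[
\int\varphi_a\,d\mu'=\int_\cB\varphi_a(\iota'(a,u))f_a(u)\,du+O(\varepsilon)=\int_{\Psi_a^{-1}(\cB)}\varphi_a\circ\Theta\,d\mu+O(\varepsilon).
\]
The function $\varphi_a\circ\Theta$ vanishes outside $\Psi_a^{-1}(\cB)$. To see this, let $c_b$ be the centre chosen for $x$, so that $d_{g'}(\Theta x,c'_b)\le\rho/2$. If $\varphi_a(\Theta x)\ne0$, then $d_{g'}(c'_a,c'_b)\le3\rho/2$. It follows that $d_g(x,c_a)\le2\rho$, and so $\Psi_a(x)\in\cB$.

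Summing over $a$ and using Kantorovich duality gives $W_1(\Theta_\#\mu,\mu')\le C\varepsilon$. With \eqref{eq:push}, this proves the proposition. \qed

\section{Proofs of the statistical results}

Assumption~\ref{as:obs} implies $\E[|W_{ij}|^k\mid X]\le q\,k!\,(C\sigma)^k$ for $k\ge2$. Let $(a_{ij})$ be fixed coefficients and $x>0$. Bernstein's inequality gives, with conditional probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\Big|\sum_{i<j}a_{ij}\big(Y_{ij}-p(d_g(X_i,X_j))\big)\Big|\le C\big(\|a\|_2\sqrt{x/q}+\|a\|_\infty\,x/q\big).
\end{equation}

\subsection{Proof of Proposition~\ref{pr:pilot}}\label{ap:pilot}

\textbf{Tight sets.}
With probability at least $1-C/n$, every ball of radius $\eta/2$ contains at least $c\eta^dn$ points of $I_1$ and as many of $I_2$. This follows from (F1), a finite net and the Chernoff bound.

Apply \eqref{eq:bern} with $x=3n$ and take a union bound over at most $4^n$ pairs of sets. With probability at least $1-C/n$, every mean of $Y$ over two equal or disjoint subsets of $I_1$ of size $\lceil\tau'n\rceil$ is within $CD^{-1/2}\le\tau$ of its conditional expectation. We work on these two events.

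Let $L$ be the Lipschitz constant of $p$ on $[0,K]$. Any set of the prescribed size and of diameter at most $\tau/L$ is tight. Cover $M$ by $C(L/\tau)^d$ sets of that diameter. By maximality, each contains at most $\tau'n$ points of $I_1$ outside $\bigcup_aT_a$. For small $\tau'$, at most $\alpha n$ points of $I_1$ are left over.

Conversely, $T_a$ contains a point $c_a$ for which the mean of $p(d_g(c_a,X_l))-p(0)$ over $l\in T_a$ is at most $3\tau$. Choose $\tau$ with $3\tau\le\alpha(p(\alpha)-p(0))$. By Markov's inequality, all but a fraction $\alpha$ of $T_a$ lies within $\alpha$ of $c_a$. So all but $2\alpha n$ points of $I_1$ lie within $\alpha$ of a centre. For small $\alpha$, every ball of radius $\eta/2$ contains such a point. Thus the centres are $\eta$-dense.

\textbf{Coarse distances.}
For every $x\in M$, the mean of $p(d_g(x,X_l))$ over $l\in T_a$ is $p(d_g(x,c_a))+O(\alpha)$, with a constant depending only on $p$ and $K$. The map $p^-$ is uniformly continuous, and $p^-(p(t))=t\wedge r_p$. For small $\alpha$, we obtain $|\Delta_{ab}-d_g(c_a,c_b)\wedge r_p|\le\eta$.

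For $i\notin I_1$, the entries $(Y_{il})_{l\in I_1}$ were not used to choose the $T_a$. By \eqref{eq:bern} with $x=C\log n$, their mean over $T_a$ has a stochastic error of at most $Ch$. This proves the stated bound on $\hat d(i,a)$. We include in $\cE$ that this bound holds for all $i\in I_2$. Then $S_a$ contains the points of $I_2$ in $B(c_a,\eta)$, and lies within $3\eta$ of $c_a$. In particular $|S_a|\ge cn$.

\textbf{Charts.}
Take an orthonormal basis $(v_k)$ at $c_a$, and centres within $\eta$ of the points $\exp_{c_a}(Rv_k)$. By (F1) they satisfy \eqref{eq:frame} when $\eta\le R^3$, so a frame exists.

For any frame, (F1) shows that the unit vectors at $c_a$ pointing to the $c_{b_k}$ have Gram matrix $\mathrm{Id}+O(R)$. The sets $S_{b_k}$ are disjoint, because their centres are at least $R$ apart. For $x\in B(c_a,30\rho)$, the gradient of the $k$-th coordinate of $\Psi_a$ is the mean over $l\in S_{b_k}$ of
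\[
\frac{p'(d_g(x,X_l))}{p'(R)}\,\nabla_xd_g(x,X_l).
\]
Here $d_g(x,X_l)=R+O(\rho)$, so the ratio is close to $1$ for small $\rho$. In normal coordinates at $c_a$, (F2) places the second factor within $O(\rho/R)$ of $\nabla d_g(\cdot,c_{b_k})(c_a)$. Thus $d\Psi_a$ stays within $1/100$ of a fixed orthogonal matrix on a convex ball, and $\Psi_a$ is $1.1$-bi-Lipschitz.

Next, $|\Psi_a(c_a)|\le6\sqrt d\,L\eta/p'(R)\le\rho/10$. Finally, (F2) bounds the first $s$ derivatives of $\Psi_a$ by a constant $\Lambda=\Lambda(d,\beta,K,p,R)$.

\textbf{The events $\cG_i$.}
The bound on $Z_i^a$ is \eqref{eq:bern} with $x=C\log n$. Given $\cA$ and $X_i$, the mean of $\exp(\sum_{l\in I_2}W_{il}^2/\sigma^2)$ is at most $(1+q)^n\le e^D$. So, with probability at least $1-n^{-11}$,
\[
\sum_l|V_{il}^a|^2\le\frac C{D^2}\sum_{l\in I_2}W_{il}^2\le\frac{C(D+\log n)}{D^2}\le Ch^2.
\]
This completes the proof. \qed

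\subsection{Proof of Lemma~\ref{le:bump}}\label{ap:bump}

Consider the entire function
\[
H(\xi)=\prod_l(1+\ii\xi\cdot v_l/h)\,e^{-\ii\xi\cdot v_l/h}.
\]
For $\xi\in\mathbb C^d$ with $|\xi|\le3$, its $l$-th factor is $1+O_A(|v_l|^2/h^2)$. Hence $|H-1|\le C_At$ there. By Cauchy's estimates, the derivatives of $H-1$ of order at most $d+s$ obey the same bound on $B(0,2)$. Now
\[
\cK[v](u)-G_h(u-z)=\frac1{(2\pi h)^d}\int\hat G(\xi)(H(\xi)-1)\,e^{-\ii\xi\cdot(u-z)/h}\,d\xi.
\]
Bound this directly if $|u-z|\le h$. Otherwise, integrate by parts $d+s$ times. \qed

\subsection{Proof of Proposition~\ref{pr:local}}\label{ap:local}

We condition on $\cA$ and work on $\cE$. The pairs $(X_i,(W_{il})_{l\in I_1\cup I_2})$, for $i\in I_3\cup I_4$, are then independent and identically distributed. Throughout this proof we replace $\kappa_i^a$ by $\kappa_i^a\one_{\cG_i}$. This changes nothing on $\bigcap_i\cG_i$, which we include in $\cE'$.

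\textbf{One kernel.}
Write $U_i=\Psi_a(X_i)$. The function $\kappa_i^a$ vanishes unless $X_i\in B(c_a,21\rho)$. By Lemma~\ref{le:bump}, the definition of $\cG_i$ and the inequality $|1+\ii t|\le e^{t^2/2}$,
\begin{equation}\label{eq:size}
|\kappa_i^a(u)|\le Cb_h(u-U_i),\qquad|\widehat{\kappa_i^a}(\xi)|\le C\,\one\{|\xi|\le2/h\}.
\end{equation}
Let $\chi$ be a smooth cutoff, equal to $1$ on $B(0,12\rho)$ and supported in $B(0,15\rho)$. We claim that for $u\in\cB$ and $X_i\in B(c_a,21\rho)$,
\begin{equation}\label{eq:mean}
\E[\kappa_i^a(u)\mid X_i]=\chi(U_i)G_h(u-U_i)+O\big(h^s(1+b_h(u-U_i))\big).
\end{equation}
If $|U_i|\ge12\rho$, both the left side and the main term are $O(h^s)$, by the decay of $b_h$.

If $|U_i|<12\rho$, then $\hat d(i,a)\le20\rho$ on $\cG_i$. So $\kappa_i^a=\cK[V]\one_{\cG_i}$ with $V=(V_{il}^a)_l$. For $|\xi|\le2/h$, independence gives
\[
\E\Big[\prod_l|1+\ii\xi\cdot V_l|^2\Bigm|X_i\Big]\le e^{C|\xi|^2/D}\le C.
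\]
By Cauchy--Schwarz, dropping $\one_{\cG_i}$ changes the mean by at most $Ch^{-d}n^{-5}\le Ch^s$. The conditional means $v_l$ of the $V_l$ satisfy $\sum_lv_l-z_0=U_i$ and $\sum_l|v_l|^2\le C/n$. Apply \eqref{eq:unbiased} and Lemma~\ref{le:bump} with
\[
t\le\frac C{nh^2}\le Ch^{2\beta+d-2}\le Ch^s,
\]
where the last step uses $\beta\ge1$ and $d\ge2$. This proves \eqref{eq:mean}.

\textbf{The densities.}
Integrating \eqref{eq:mean} gives $\E\hat f_a=G_h*(\chi f_a)+O(h^s)$ uniformly on $\cB$. We have $\|\cdot\|_*\le C\|\cdot\|_{H^{-1}(\R^d)}$. Since $\hat G=1$ on the unit ball,
\[
\|G_h*(\chi f_a)-\chi f_a\|_{H^{-1}}\le Ch^{\beta+1}\|\chi f_a\|_{H^\beta}\le Ch^s.
\]
By \eqref{eq:size} and \eqref{eq:h},
\[
\E\|\hat f_a-\E\hat f_a\|_{H^{-1}}^2\le\frac Cn\int_{|\xi|\le2/h}\frac{d\xi}{1+|\xi|^2}\le CL_n^2\,\frac{h^{2-d}}n\le CL_n^2h^{2s}.
\]
Hence $\E\|\hat f_a-f_a\|_*\le CL_nh^s$.

\textbf{The weights.}
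On $\cB$ we have $\E\kappa_i^a=f_a+O(h)\ge c$ and $\E|\kappa_i^a|\le C$. Moreover $|\kappa_i^a|\le Ch^{-d}$, $\E|\kappa_i^a(u)|^2\le Ch^{-d}$ and $|\nabla\kappa_i^a|\le Ch^{-d-1}$. Since $nh^d$ is at least a positive power of $n$, Bernstein's inequality on a grid of polynomial size shows that, with probability at least $1-C/n$,
\begin{equation}\label{eq:weights}
cn\le\sum_{i\in I_k}\kappa_i^a(u)\le\sum_{i\in I_k}|\kappa_i^a(u)|\le Cn\qquad\text{for all }u\in\cB,\ a\le m,\ k\in\{3,4\}.
\end{equation}
We include this event in $\cE'$. On it, $\|w_i\|_{L^1(\cB)}\le C/n$ and $\sum_i|w_i|\le C$ on $\cB$. The same bounds hold for the $w'_j$.

Fix $(a,b)\in E$, and write $P=P_{ab}$ and $U'_j=\Psi_b(X_j)$. The weights sum to one, so $\tilde P_{ab}=P+\mathsf B+\mathsf N$, where
\begin{align*}
\mathsf B(u,u')&=\sum_{i,j}w_i(u)w'_j(u')\big(P(U_i,U'_j)-P(u,u')\big),\\
\mathsf N(u,u')&=\sum_{i,j}w_i(u)w'_j(u')\big(Y_{ij}-p(d_g(X_i,X_j))\big).
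\end{align*}
Only points in the domains of the two charts contribute to these sums.

\textbf{The term $\mathsf B$.}
On \eqref{eq:weights} we have $|\mathsf B(u,u')|\le C|\bar F|$, where $\bar F$ is the mean over $I_3\times I_4$ of
\[
F_{ij}=\kappa_i^a(u)\,\kappa_j^b(u')\big(P(U_i,U'_j)-P(u,u')\big).
\]
By \eqref{eq:mean}, up to an error $O(h^s)$, the expectation $\E F_{ij}$ is the integral of $G_h(u-v)G_h(u'-v')$ against
\[
(\chi f_a)(v)\,(\chi f_b)(v')\,\big(P(v,v')-P(u,u')\big).
\]
Put $y=(v-u,v'-u')$. The product of the first two factors is a polynomial in $y$ plus $O(|y|^\beta)$. The last factor is a polynomial without constant term plus $O(|y|^{\beta+1})$. The whole expression is therefore a polynomial of degree at most $\beta$ without constant term, plus $O(|y|^{\beta+1})$. This holds on all of $\R^{2d}$, since the expression is bounded. The moments of $G$ vanish, so $|\E\bar F|\le Ch^s$.

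Since $P$ is Lipschitz, \eqref{eq:size} gives $|F_{ij}|\le Ch\,\tilde b(u-U_i)\,\tilde b(u'-U'_j)$, where $\tilde b(u)=(1+|u|/h)b_h(u)$. We have $\int\tilde b\le C$ and $\int\tilde b^2\le Ch^{-d}$. Two terms $F_{ij}$ with no common index are independent. Their covariance is at most $Ch^{2-d}$ if they share one index, and at most $Ch^{2-2d}$ if they share both. Thus
\[
\mathrm{Var}(\bar F)\le Ch^2\Big(\frac1{nh^d}+\frac1{(nh^d)^2}\Big)\le Ch^{2s}.
\]
Integrating over $\cB^2$ gives $\E[\one_{\cE'}\|\mathsf B\|_2]\le Ch^s$.

\textbf{The term $\mathsf N$.}
Condition on all points and on all measurements outside $I_3\times I_4$. This fixes the weights. For a bounded function $\varphi$ on $\cB^2$, the quantity $\langle\mathsf N,\varphi\rangle$ is a sum as in \eqref{eq:bern}, with $a_{ij}=\langle w_i\otimes w'_j,\varphi\rangle$. We have $\|a\|_\infty\le C\|\varphi\|_\infty/n^2$. By Cauchy--Schwarz,
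\[
\|a\|_2^2\le\frac C{n^2}\iint\sum_{i,j}|w_i(u)||w'_j(u')|\,\varphi(u,u')^2\,du\,du'\le\frac{C\|\varphi\|_2^2}{n^2}.
\]
Choose $P^\circ\in\cN$ within $h^s$ of $P$. Take $x=\log|\cN|+\log n\le Ch^{-d}\log n$, so that $x/(nD)\le Ch^{2s}$ by \eqref{eq:h}. With probability at least $1-2/n$,
\[
|\langle\mathsf N,P'-P^\circ\rangle|\le Ch^s\|P'-P^\circ\|_2+Ch^{2s}\qquad\text{for all }P'\in\cN.
\]
We include these events in $\cE'$, for all $(a,b)\in E$. By the definition of $\hat P_{ab}$,
\[
\|\hat P_{ab}-P^\circ\|_2^2\le2\langle\tilde P_{ab}-P^\circ,\hat P_{ab}-P^\circ\rangle\le C(h^s+\|\mathsf B\|_2)\|\hat P_{ab}-P^\circ\|_2+Ch^{2s}.
\]
Therefore $\|\hat P_{ab}-P\|_2\le C(h^s+\|\mathsf B\|_2)$ on $\cE'$. Summing over the bounded number of charts and pairs proves the proposition. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Lemma~\ref{le:pack}}\label{ap:pack}

Let $z_1,\dots,z_N$ be the centres of the balls. Fix a nonzero odd smooth function $\psi$ supported in the open unit ball of $\R^d$, and put $\psi_k=\psi(\exp_{z_k}^{-1}(\cdot)/\epsilon)$. The volume density in normal coordinates is radial, so $\int\psi_k\,d\nu=0$. For $\theta\in\{\pm1\}^N$, let
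\[
\mu_\theta=\Big(1+c_0\epsilon^\beta\sum_k\theta_k\psi_k\Big)\nu.
\]
For small $c_0$, these measures belong to $\cP_\beta(K_0)$ and satisfy $\mu_\theta\ge\nu/2$.

By the Varshamov--Gilbert bound, there are at least $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. We keep only these. For two of them, the $C$-Lipschitz test function $\epsilon\sum_k(\theta_k-\theta'_k)\psi_k$ shows that
\begin{equation}\label{eq:sep}
W_1(\mu_\theta,\mu_{\theta'})\ge c\epsilon^{\beta+1},
\end{equation}
where $W_1$ is now taken in $\R^{d+1}$.

Suppose that $\GW(\mu_\theta,\mu_{\theta'})<t$. The cosine is $1$-Lipschitz, so some coupling $\pi$ satisfies
\[
\iint|\langle x,y\rangle-\langle x',y'\rangle|\,d\pi(x,x')\,d\pi(y,y')\le t.
\]
Put $A=\int y'y^\top d\pi(y,y')$ and $\Sigma=\int y'y'^\top d\mu_{\theta'}(y')\ge c\,\mathrm{Id}$. Multiply the difference of inner products by $y'$ and integrate in $(y,y')$. This gives $\int|Ax-\Sigma x'|\,d\pi\le t$. So $W_1(T_\#\mu_\theta,\mu_{\theta'})\le Ct$ for the matrix $T=\Sigma^{-1}A$, whose norm is at most $C$. After enlarging $C$, we may take $T$ in a fixed $t$-net of at most $(C/t)^{(d+1)^2}$ matrices.

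Let $t=c'\epsilon^{\beta+1}$ with $c'$ small. By \eqref{eq:sep}, for fixed $\theta$ each matrix of the net serves at most one $\theta'$. So each $\mu_\theta$ is at $\GW$-distance less than $t$ from at most $\epsilon^{-C}$ of the measures. A greedy selection leaves a $t$-separated family of size at least $2^{N/8}\epsilon^C$. \qed

\subsection{Proof of Proposition~\ref{pr:two}}\label{ap:two}

In this proof, constants may depend on $\delta$. Set
\[
k_0=\lceil1/\delta\rceil,\qquad r=n^{-\delta}D^{-1/2},\qquad w=rn^{-\delta/k_0},\qquad\epsilon=wn^{-2\delta}\ge n^{-4\delta}D^{-1/2}.
\]
Choose integers $J\ge4/\delta$ and $J'\ge k_0(J+2)/\delta$.

Partition $\Sp$ into the Voronoi cells of a maximal $w$-separated set. Each cell contains the ball of radius $w/2$ about its centre and lies within $w$ of that centre. We can therefore place $c\epsilon^{-d}$ disjoint balls of radius $\epsilon$, each inside a cell. Let $\cT$ be the corresponding family from Lemma~\ref{le:pack}. Every member of $\cT$ gives every cell the same mass as $\nu$.

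\textbf{Matching moments.}
Call a tuple of cells $(Q_1,\dots,Q_k)$, with $k\le k_0$ and repetitions allowed, \emph{admissible} if each centre lies within $k_0r$ of the centre of $Q_1$ or of its antipode. The number of admissible tuples is at most
\[
Cw^{-d}(r/w)^{dk_0}=Cw^{-d}n^{d\delta}.
\]
For $\mu\in\cT$ and such a tuple, draw $x_i\sim\mu(\cdot\mid Q_i)$ independently. Record the expectations of all monomials of degree at most $JJ'$ in the following variables: the Euclidean coordinates of the $x_i$, and the numbers $p(d_g(x_i,x_j))$.

There are at most $C$ such moments per tuple, each bounded by $C$. Round them to precision $n^{-JJ'-J-2}$. The number of possible rounded lists is at most $\exp(Cw^{-d}n^{d\delta}\log n)$, whereas $|\cT|\ge\exp(cw^{-d}n^{2d\delta})$. For large $n$, two distinct measures $\mu,\mu'\in\cT$ thus have the same list. They have the required separation. It remains to compare the laws of the data.

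\textbf{Singular pairs.}
Reveal the mask and the cell of every point. These have the same joint law under $\mu$ and $\mu'$. Given them, the points are independent, each with the conditional law in its cell.

Call a pair with $m_{ij}=1$ \emph{singular} if the centre of one of its two cells is within $r$ of the other centre or of its antipode. A fixed tree on $k_0+1$ indices consists of singular pairs with probability at most $(Cqr^d)^{k_0}$. Since $d\ge2$, we have $Dr^d\le n^{-2\delta}$. The probability that the graph of singular pairs has a component with more than $k_0$ vertices is therefore at most
\[
Cn^{k_0+1}(qr^d)^{k_0}\le Cn^{1-2\delta k_0}\le C/n.
\]
With probability at least $1-1/n$, every index also belongs to at most $CD\log n$ measured pairs. Fix a mask and cells for which all components have at most $k_0$ vertices and this degree bound holds. The cells of each component form an admissible tuple. Isolated vertices count as components.

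\textbf{Changing one component.}
We replace $\mu$ by $\mu'$ one component at a time. It suffices to show that each replacement costs at most $Cn^{-2}$ in total variation, for arbitrary fixed positions of all other points in their cells. Only the measured pairs that meet the component are affected, and there are at most $CD\log n$ of them.

For such a pair $e=\{i,j\}$, let $P_e=p(d_g(X_i,X_j))$. Let $P_e^0$ be the same quantity when the points of the component are moved to their cell centres. The vector $v=(P_e-P^0_e)_e$ satisfies
\[
|v|^2\le CDw^2\log n\le n^{-\delta}
\]
for large $n$. The likelihood ratio of these measurements, relative to their law at $v=0$, is
\[
\exp\Big(\sum_ev_e(W_e-P_e^0)-\frac{|v|^2}2\Big)\ \text{ in (G)},\qquad\prod_e\Big(1+v_e\frac{W_e-P_e^0}{P_e^0(1-P_e^0)}\Big)\ \text{ in (B)}.
\]
Expand the first in Hermite polynomials, and multiply out the second. In both cases we obtain a sum $\sum_\gamma v^\gamma H_\gamma$ over multi-indices $\gamma$. The $H_\gamma$ do not depend on $v$, are orthogonal under the reference law, and satisfy $\|H_\gamma\|_2^2\le C^{|\gamma|}/\gamma!$. In (B) we use here that $p([0,\pi])$ is a compact subset of $(0,1)$.

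The terms with $|\gamma|\ge J$ have total squared norm at most
\[
\sum_{k\ge J}\frac{(C|v|^2)^k}{k!}\le Cn^{-\delta J}\le Cn^{-4}.
\]
They contribute at most $Cn^{-2}$ to the total variation. There are at most $Cn^J$ other terms, so it is enough to prove
\begin{equation}\label{eq:match}
|\E_\mu v^\gamma-\E_{\mu'}v^\gamma|\le Cn^{-J-2}\qquad(|\gamma|<J).
\end{equation}

If both ends of $e$ lie in the component, then $v_e$ is one of the recorded variables minus a bounded constant. Otherwise $e=\{i,j\}$ with $j$ outside the component, and $e$ is not singular. On the Euclidean ball of radius $w$ about the centre of the cell of $i$, the function $x\mapsto p(d_g(x/|x|,X_j))$ then has derivatives of order $k\le J'$ bounded by $Cr^{-k}$. Its Taylor polynomial of degree $J'-1$ has coefficients at most $Cr^{-J'}\le Cn^{J'}$. It approximates the function within $C(w/r)^{J'}\le Cn^{-J-2}$.

Thus, up to a uniform error $Cn^{-J-2}$, each $v^\gamma$ is a polynomial of degree at most $JJ'$ in the recorded variables, with coefficients at most $Cn^{JJ'}$. The recorded moments of $\mu$ and $\mu'$ differ by at most $n^{-JJ'-J-2}$, which proves \eqref{eq:match}.

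Summing over at most $n$ components, and adding the probability of the excluded masks and cells, bounds the total variation by $C/n$. \qed

\begin{thebibliography}{99}\small
\bibitem[Anderson(1990)]{Anderson} M.~T. Anderson. Convergence and rigidity of manifolds under Ricci curvature bounds. \emph{Invent. Math.} 102, 1990.
\bibitem[Beskos et~al.(2006)]{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem[Birman and Solomyak(1967)]{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem[Cheeger and Colding(1996)]{CC} J.~Cheeger and T.~H. Colding. Lower bounds on Ricci curvature and the almost rigidity of warped products. \emph{Ann. of Math.} 144, 1996.
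\bibitem[Divol(2022)]{Divol} V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} 183, 2022.
\bibitem[Fan and Truong(1993)]{FT} J.~Fan and Y.~K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1993.
\bibitem[Fefferman et~al.(2020a)]{FIKLN} C.~Fefferman, S.~Ivanov, Y.~Kurylev, M.~Lassas and H.~Narayanan. Reconstruction and interpolation of manifolds I: the geometric Whitney problem. \emph{Found. Comput. Math.} 20, 2020.
\bibitem[Fefferman et~al.(2020b)]{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem[Fefferman et~al.(2025)]{FMR} C.~Fefferman, J.~Marty and K.~Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025.
\bibitem[Hebey and Herzlich(1997)]{HH} E.~Hebey and M.~Herzlich. Harmonic coordinates, harmonic radius and convergence of Riemannian manifolds. \emph{Rend. Mat. Appl.} 17, 1997.
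\bibitem[Huang et~al.(2025)]{HJM25} H.~Huang, P.~Jiradilok and E.~Mossel. Reconstructing Riemannian metrics from random geometric graphs. Preprint, 2025.
\bibitem[Huang et~al.(2026)]{HJM26} H.~Huang, P.~Jiradilok and E.~Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
\bibitem[McLeish(1974)]{McLeish} D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 1974.
\bibitem[M\'emoli(2011)]{Memoli} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.
\bibitem[Niles-Weed and Berthet(2022)]{NWB} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022.
\bibitem[Petersen(2016)]{Petersen} P.~Petersen. \emph{Riemannian Geometry}, third edition. Springer, 2016.
\bibitem[Stefanski and Carroll(1990)]{SC} L.~A. Stefanski and R.~J. Carroll. Deconvolving kernel density estimators. \emph{Statistics} 21, 1990.
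\bibitem[St\'ephanovitch(2025)]{S25} A.~St\'ephanovitch. Generative model for optimal density estimation on unknown manifold. arXiv:2506.19587.
\bibitem[Tang and Yang(2023)]{TY} R.~Tang and Y.~Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.} 51, 2023.
\bibitem[Tian et~al.(2017)]{TKV} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem[Tsybakov(2009)]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wu and Yang(2020)]{WY} Y.~Wu and P.~Yang. Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory} 17, 2020.
\end{thebibliography}

\end{document}
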